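# The Exact Breakdown Frontier of Linear Mixed Models under Hierarchical Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers can enter a linear mixed model through the errors and through the random effects. We determine how much of both can be tolerated at once as the number of clusters grows. The model has a random intercept and possibly random slopes, and the cluster size $n$ is fixed and exceeds the number of random effects. The covariates are bounded, in general position, and conditionally i.i.d. within a cluster. Errors are contaminated conditionally independently with probability at most $\varepsilon_1$, and random effects with probability at most $\varepsilon_2$. We prove that breakdown can be avoided if and only if $\varepsilon_1<1/2$ and $\varepsilon_2<1/2-E_n(\varepsilon_1)$. Here $E_n(\varepsilon)$ is the error of best uniform approximation of the unit step on $[0,\varepsilon]\cup[1-\varepsilon,1]$ by polynomials of degree $n$. One estimator of the fixed effects and variance components attains this whole region without knowing either level. The proof rests on a new inequality for extremal polynomials on two intervals. Throughout the region, a gamma-divergence version of the estimator has a bias, measured from the true parameter, that vanishes as the outliers move away from the regression surface.

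## 1 Introduction

Linear mixed models (LMMs) describe clustered data through a random effect for each cluster and an error for each observation. Both are usually taken to be normal, and either can produce outliers. An outlying error spoils one observation, while an outlying random effect moves a whole cluster. When both occur, most observations can be affected even though each kind of contamination is in the minority at its own level.

Robust methods for LMMs include modified estimating equations (Richardson and Welsh, 1995; Koller, 2016) and high-breakdown estimators that treat a cluster as one unit (Copt and Victoria-Feser, 2006; Lopuhaä, 2022). The breakdown guarantees of the latter require most clusters to be entirely clean. Agostinelli and Yohai (2016) work with pairs of observations. They obtain breakdown bounds near $1/2$ for adversarial replacement of clusters and, separately, near $1/4$ for replacement of single observations. For mean estimation from batches, Aliakbarpour et al. (2026) give optimal error rates under adversarial corruption at both levels, provided both fractions are sufficiently small.

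Sugasawa, Hui and Welsh (2024) proposed a hierarchical $\gamma$-divergence designed for heavy contamination at both levels with bounded cluster sizes. In their contamination model, the random effect and the response given the random effect each follow a mixture distribution, and responses remain conditionally independent. Their theorem compares two pseudo-true parameter values, assuming that both lie in a compact set on which the outliers receive little weight. It therefore presupposes that the estimator has not broken down. This leaves open for which pairs of contamination levels any estimator can avoid breakdown.

In this paper we answer that question exactly, for designs satisfying conditions (C1)–(C3) below. The main restrictions are that the covariates are conditionally i.i.d. within a cluster and in general position. The tolerable pairs are those with

$$
\varepsilon_1<\tfrac12,\qquad \varepsilon_2<\tfrac12-E_n(\varepsilon_1).
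$$

This region is larger than counting arguments suggest. With $n=3$ it contains $(\varepsilon_1,\varepsilon_2)=(0.4,0.3)$, where only 42% of observations and 15% of clusters are clean. For fixed $\varepsilon_2\in(0,1/2)$, tolerating $\varepsilon_1=1/2-\eta$ takes clusters of size of order $1/\eta$, whereas majority voting within clusters takes order $1/\eta^2$.

We also show that the two levels need not be traded against each other in advance: one estimator attains the entire region. This is the main mathematical difficulty, because different points of the frontier call for different extremal polynomials. The estimator maximizes a likelihood or a $\gamma$-divergence criterion over a confidence set. With the $\gamma$-divergence, we bound the latent bias relative to the true parameter, without assuming a compact parameter space.

Several ingredients come from earlier work. The duality between moment matching and polynomial approximation is a standard source of lower bounds (Lepski et al., 1999; Cai and Low, 2011). Polynomial methods for binomial mixtures appear in Tian et al. (2017) and, closest to our setting, in Lin et al. (2026), who find minimax rates for the mass of a mixing distribution above a threshold. Eremenko and Yuditskii (2007, 2011) describe the best approximations to a step on two intervals. The variational formulas that we rederive are the Loewner and Gibbons–Tsarev equations (Gibbons and Tsarev, 1999). To our knowledge, the frontier, its simultaneous attainment and the inequality in Theorem 2 are new.

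Section 2 introduces the model and Section 3 constructs the estimator. Section 4 states the robustness properties, Section 5 evaluates the frontier, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Linear Mixed Models and Hierarchical Contamination

We observe $m$ i.i.d. clusters of size $n$. Without contamination,

$$
y_{ij}=x_{ij}^\top\beta+z_{ij}^\top b_i+e_{ij},\qquad b_i\sim N_q(0,R),\quad e_{ij}\sim N(0,\sigma^2),
$$

where $x_{ij}\in\mathbb R^p$, and the random effects and errors are independent of each other and of the covariates. The parameter $\theta=(\beta,\sigma^2,R)$ ranges over $\Theta=\{\sigma^2>0,\ R\succeq0\}$. Write $y_i,X_i,Z_i$ for the response vector and design matrices, and put $\Sigma_i=Z_iRZ_i^\top+\sigma^2I_n$. We drop the index $i$ for a generic cluster.

The law $H$ of $(X,Z)$ is fixed but unknown. We assume the following throughout.

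- **(C1)** $n\ge q+1$, and the pairs $(x_j,z_j)$ are bounded and conditionally i.i.d. given some cluster-level variable.
- **(C2)** For all fixed nonzero $u$ and $v$, we have $x_1^\top v\neq0$ and $z_1^\top u\ne0$ almost surely. Also $z_1,\dots,z_q$ are almost surely linearly independent.
- **(C3)** The first entries of $x_j$ and $z_j$ equal one.

These conditions allow random slopes, continuous cluster-level covariates and i.i.d. random visit times. Condition (C3) is used only for impossibility results.

### 2.1 The contamination model

We use the two-level mixture of Sugasawa et al. (2024), with its dependence on covariates made explicit. Each cluster carries an unobserved variable $\omega$. Given $\omega$, the pairs $(x_j,z_j)$ are i.i.d., and $b$ is independent of them with

$$
b\sim(1-\zeta_2)N_q(0,R)+\zeta_2\,\delta_2(\cdot\mid\omega),\qquad \zeta_2=\zeta_2(\omega).
$$

Given $(\omega,b,X,Z)$, the responses are independent with

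$$
y_j\sim(1-\zeta_{1j})N(x_j^\top\beta+z_j^\top b,\sigma^2)+\zeta_{1j}\,\delta_1(\cdot\mid x_j,z_j,b,\omega),\qquad \zeta_{1j}=\zeta_1(x_j,z_j,\omega).
$$

The kernels $\delta_1$ and $\delta_2$ are arbitrary. Let $\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$ be the set of laws of $(X,Z,y)$ that arise in this way, have design law $H$, and satisfy $\zeta_1\le\varepsilon_1$ and $\mathbb E\zeta_2\le\varepsilon_2$.

A cluster is *regular* if $b$ comes from the normal component. It is *clean* if, in addition, all its responses do.

### 2.2 Breakdown

A sequence of estimators $\hat\theta$ *tolerates* $(\varepsilon_1,\varepsilon_2)$ if for each $(\sigma^2,R)$ there is a compact set $\mathcal K\subset\Theta$ such that

$$
\inf_{\beta}\ \inf_{P\in\mathcal N(\theta;\varepsilon_1,\varepsilon_2)}P^m\{(\hat\beta-\beta,\hat\sigma^2,\hat R)\in\mathcal K\}\to1\qquad(m\to\infty).
$$

Thus no contamination can make an estimate diverge or send $\hat\sigma^2$ to zero. Uniformity in $\beta$ excludes constant estimators, so no equivariance assumption is needed.

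For $0\le\varepsilon<1/2$, define

$$
E_n(\varepsilon)=\min_{\deg f\le n}\ \max\Big\{\max_{[0,\varepsilon]}|f|,\ \max_{[1-\varepsilon,1]}|1-f|\Big\},\qquad w(\varepsilon)=\tfrac12+E_n(\varepsilon),
$$

and

$$
\mathcal F_n=\{(\varepsilon_1,\varepsilon_2):\ 0\le\varepsilon_1<\tfrac12,\ \ 0\le\varepsilon_2<\tfrac12-E_n(\varepsilon_1)\}.
$$

## 3 Robust Estimation

### 3.1 A confidence set

As in least median of squares (Rousseeuw, 1984), we consider bands $B=\{(x,y):|y-x^\top\xi|\le h\}$ with $\xi\in\mathbb R^p$ and $h>0$. Count the observations of each cluster that fall in $B$, and let $\hat\pi_B$ be the empirical distribution of these $m$ counts.

For a probability measure $\mu$ on $[0,1]$, let $\mathrm{Bin}(\mu)=\int\mathrm{Bin}(n,t)\,\mu(dt)$. For a distribution $\pi$ on $\{0,\dots,n\}$, put

$$
\Delta(\pi)=\inf\big\{\mathrm{TV}(\pi,\mathrm{Bin}(\mu)):\ \mu([0,\varepsilon])\ge w(\varepsilon)\text{ for some }\varepsilon\in(0,\tfrac12)\big\},
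$$

where TV is the total variation distance. The mixtures in this infimum include every count distribution that outliers alone can produce at some point of $\mathcal F_n$. A positive value of $\Delta$ is therefore evidence that the band contains uncontaminated data. We require the fitted model to give such a band enough mass, measured by

$$
\hat G_\theta(B)=\frac1{mn}\sum_{i,j}\Pr\big\{|N(x_{ij}^\top\beta,\ \sigma^2+z_{ij}^\top Rz_{ij})-x_{ij}^\top\xi|\le h\big\}.
$$

To keep $\sigma$ away from zero, let $c_i$ be a unit vector supported on the first $q+1$ coordinates with $Z_i^\top c_i=0$. By (C2) it is unique up to sign, and its first $q+1$ entries are nonzero. Let $\hat F_\beta$ be the empirical distribution function of $|c_i^\top(y_i-X_i\beta)|$.

With $\tau_m=m^{-1/3}$, define $\hat{\mathcal C}$ as the set of $\theta\in\Theta$ such that

$$
\Delta(\hat\pi_B)\le n\hat G_\theta(B)+\tau_m\quad\text{for all bands }B, \tag{1}
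$$

$$
\hat F_\beta(t)\ge2^{-q-1}\{2\Phi(t/\sigma)-1\}-\tau_m\quad\text{for all }t>0. \tag{2}
$$

Neither constraint involves $\varepsilon_1$ or $\varepsilon_2$.

### 3.2 The estimator

For $\gamma>0$, let $\hat\theta_\gamma$ maximize $\sum_i\ell_i(\theta)$ over $\hat{\mathcal C}$, where

$$
\ell_i(\theta)=(\det\Sigma_i)^{-\gamma/\{2(1+\gamma)\}}\exp\Big\{-\frac\gamma2(y_i-X_i\beta)^\top\Sigma_i^{-1}(y_i-X_i\beta)\Big\}.
$$

This is the $\gamma$-divergence criterion of Fujisawa and Eguchi (2008) for the law of $y_i$ given its covariates. It is normalized separately for each cluster, which suits covariate-dependent contamination (Kawashima and Fujisawa, 2023). Let $\hat\theta_0$ maximize the Gaussian log-likelihood over $\hat{\mathcal C}$. In either case, the estimator takes a fixed default value if no maximizer exists.

## 4 Robustness Properties

Let $\theta^*$ denote the true parameter.

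**Theorem 1.** *Assume (C1)–(C3).*

*(a) Let $(\varepsilon_1,\varepsilon_2)\in\mathcal F_n$. For each $(\sigma^{*2},R^*)$ there is a compact $\mathcal K\subset\Theta$ such that*

$$
\theta^*\in\hat{\mathcal C}\subset(\beta^*,0,0)+\mathcal K
$$

*with probability tending to one, uniformly over $\beta^*$ and $\mathcal N(\theta^*;\varepsilon_1,\varepsilon_2)$. For each fixed $\gamma\ge0$, the estimator $\hat\theta_\gamma$ tolerates every pair in $\mathcal F_n$.*

*(b) Let $(\varepsilon_1,\varepsilon_2)\in[0,1]^2\setminus\mathcal F_n$. If $\theta$ and $\theta'$ differ only in the intercept, by any amount, then $\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$ and $\mathcal N(\theta';\varepsilon_1,\varepsilon_2)$ contain a common law. No estimator tolerates $(\varepsilon_1,\varepsilon_2)$.*

Part (b) uses only mean-shifted normal outliers, with contamination probabilities that vary between clusters. Part (a) also gives a safeguard for any other method, including the hierarchical $\gamma$-divergence. If its output is kept when it lies in $\hat{\mathcal C}$ and is otherwise replaced by a point of $\hat{\mathcal C}$, the result tolerates all of $\mathcal F_n$.

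For part (a), the truth contaminated at one point of $\mathcal F_n$ must be distinguished from a distant parameter contaminated at any other point of $\mathcal F_n$. The following inequality makes this possible.

**Theorem 2.** *Let $n\ge1$ and $\varepsilon,\varepsilon'\in(0,1/2)$. There are $\alpha,\alpha'\in(0,1/2)$ and a polynomial $f:[0,1]\to[0,1]$ of degree at most $n$ such that $f\ge1-\alpha$ on $[1-\varepsilon,1]$, $f\le\alpha'$ on $[0,\varepsilon']$, and*

$$
(1-\alpha)\,w(\varepsilon)+(1-\alpha')\,w(\varepsilon')\ge1. \tag{3}
$$

For $\varepsilon=\varepsilon'$, a rescaled best approximation gives equality in (3), and no polynomial does better. There is thus no slack with which to pass to unequal intervals. The proof shows instead that $\log w$ is convex, and that the gap between the two intervals is a supermodular function of $(\alpha,\alpha')$.

We next consider the size of the error. Define

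$$
\nu=\mathbb E\big[\exp(-\|y-X\beta^*\|)\,\mathbf 1\{\text{the cluster is not clean}\}\big].
$$

We always have $\nu\le n\varepsilon_1+\varepsilon_2$. If every cluster that is not clean has at least one response at distance $M$ or more from the true regression surface, then $\nu\le e^{-M}$.

**Theorem 3.** *Assume (C1) and (C2).*

*(a) Let $\gamma>0$ and $(\varepsilon_1,\varepsilon_2)\in\mathcal F_n$. Uniformly over $\beta^*$ and $\mathcal N(\theta^*;\varepsilon_1,\varepsilon_2)$,*

$$
\|\hat\theta_\gamma-\theta^*\|\le C\nu+O_p(m^{-1/2}),
$$

*where the constants depend only on $n,H,\gamma,\sigma^*,R^*,\varepsilon_1$ and $\varepsilon_2$.*

*(b) Without contamination, every $\sqrt m$-consistent estimator with values in $\Theta$ lies in $\hat{\mathcal C}$ with probability tending to one. In particular, whenever maximum likelihood is $\sqrt m$-consistent, $\hat\theta_0$ is an unconstrained maximum likelihood estimator with probability tending to one.*

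## 5 The Frontier for Small and Large Clusters

For $n=2$, the region $\mathcal F_n$ is given by $(1-\varepsilon_1)(1-\varepsilon_2)>1/2$. For $n=3$ and $n=4$, with $a=1-2\varepsilon_1>0$, it is given by

$$
\frac{\varepsilon_2}{1-\varepsilon_2}<\frac{3\sqrt3}{2}\,\frac{a(1+a)}{(1+a+a^2)^{3/2}}. \tag{4}
$$

A natural benchmark asks that most clusters be regular and have a majority of uncontaminated errors, with ties broken at random. For $S\sim\mathrm{Bin}(n,\varepsilon_1)$, this condition is

$$
(1-\varepsilon_2)(1-V_n)>\tfrac12,\qquad V_n=\Pr(S>n/2)+\tfrac12\Pr(S=n/2). \tag{5}
$$

If outlying clusters may have arbitrary, dependent responses, then (5) is necessary for every estimator (Section S5). The gain over (5) in Table 1 therefore comes from the conditionally i.i.d. structure that outlying clusters retain in the hierarchical model.

**Table 1.** Supremum of $\varepsilon_2$ under each condition, for $n=3$.

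| Condition | $\varepsilon_1=0.1$ | $0.2$ | $0.3$ | $0.4$ | $0.45$ |
|---|---|---|---|---|---|
| $(1-\varepsilon_2)(1-\varepsilon_1)^3>1/2$ | 0.314 | 0.023 | none | none | none |
| $(1-\varepsilon_2)(1-\varepsilon_1)>1/2$ | 0.444 | 0.375 | 0.286 | 0.167 | 0.091 |
| Majority condition (5) | 0.486 | 0.442 | 0.362 | 0.228 | 0.130 |
| Exact frontier (4) | 0.495 | 0.476 | 0.427 | 0.311 | 0.196 |

For large clusters, Theorem 1 of Eremenko and Yuditskii (2007) gives, for fixed $\varepsilon_1\in(0,1/2)$,

$$
E_{2k+1}(\varepsilon_1)\sim\frac{\varepsilon_1}{\sqrt{\pi k(1-2\varepsilon_1)}}\Big(\frac{\varepsilon_1}{1-\varepsilon_1}\Big)^k .
$$

This is exponentially smaller than $V_{2k+1}=\{4\varepsilon_1(1-\varepsilon_1)\}^{k+o(k)}$. Near $\varepsilon_1=1/2$ we have, for an absolute constant $C$,

$$
\tfrac12-\pi n\eta\le E_n(\tfrac12-\eta)\le C/(n\eta). \tag{6}
$$

For fixed $\varepsilon_2\in(0,1/2)$, the cluster size needed to tolerate $\varepsilon_1=1/2-\eta$ is therefore of order $1/\eta$. By the central limit theorem, condition (5) needs order $1/\eta^2$.

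## 6 Discussion

Under (C1)–(C3), the tolerable region depends only on the cluster size. It is the same for every design law and for any number of fixed effects and random slopes. Suppose clusters of finitely many sizes occur, each with positive frequency and each obeying the contamination bounds. Then the region is that of the largest size. Indeed, $\hat{\mathcal C}$ can be built from the largest clusters alone, and the construction in Section S3 works for all smaller sizes at once.

The results have three main limitations. First, they do not cover fixed visit schedules or discrete covariates. Second, we give no efficient algorithm for optimizing over $\hat{\mathcal C}$. Third, the statements are asymptotic in $m$, with constants that deteriorate as $n$ grows and as the frontier is approached. The rates of Lin et al. (2026) suggest that realizing the full gain in (6) requires $m$ to be exponential in $n$. The theory is thus most relevant to studies with many small clusters.

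## References

Agostinelli, C. and Yohai, V. J. (2016). Composite robust estimators for linear mixed models. *J. Amer. Statist. Assoc.* 111, 1764–1774.

Aliakbarpour, M., Braverman, V., Liu, Y. and Yin, J. (2026). High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Copt, S. and Victoria-Feser, M.-P. (2006). High-breakdown inference for mixed linear models. *J. Amer. Statist. Assoc.* 101, 292–300.

Davis, C. (1957). Extrema of a polynomial. *Amer. Math. Monthly* 64, 679–680.

Eremenko, A. and Yuditskii, P. (2007). Uniform approximation of sgn x by polynomials and entire functions. *J. Anal. Math.* 101, 313–324.

Eremenko, A. and Yuditskii, P. (2011). Polynomials of the best uniform approximation to sgn(x) on two intervals. *J. Anal. Math.* 114, 285–315.

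Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99, 2053–2081.

Gibbons, J. and Tsarev, S. P. (1999). Conformal maps and reductions of the Benney equations. *Phys. Lett. A* 258, 263–271.

Kawashima, T. and Fujisawa, H. (2023). Robust regression against heavy heterogeneous contamination. *Metrika* 86, 421–442.

Koller, M. (2016). robustlmm: an R package for robust estimation of linear mixed-effects models. *J. Stat. Softw.* 75(6).

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Lin, W., He, R., Liang, P. and Chen, J. (2026). Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.

Lopuhaä, H. P. (2022). Highly efficient estimators with high breakdown point for linear models with structured covariance matrices. arXiv:2208.00715.

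Richardson, A. M. and Welsh, A. H. (1995). Robust restricted maximum likelihood in mixed linear models. *Biometrics* 51, 1429–1439.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

Sugasawa, S., Hui, F. K. C. and Welsh, A. H. (2024). Robust linear mixed models using hierarchical gamma-divergence. arXiv:2407.01883.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

---

# Supplementary Material

## S1 Proof of Theorem 2

Let $d=2k-1$ be the largest odd integer not exceeding $n$. We use the following classical theorem (Davis, 1957; see also Eremenko and Yuditskii, 2007). Suppose $d\ge3$, and take $d-1$ real numbers whose successive differences are nonzero and alternate in sign. Then some real polynomial of degree $d$, with simple real critical points, has these numbers as its critical values from left to right. It is unique up to an increasing affine change of variable.

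**Step 1: a family of polynomials.** Fix levels $v_1<v_2<v_3<v_4$. We construct a polynomial $f$ of degree $d$ and nodes $t_1<\dots<t_{2k+2}$ such that

$$
\big(f(t_{k+1}),f(t_k),\dots,f(t_1)\big)=(v_2,v_1,v_2,\dots),
$$

$$
\big(f(t_{k+2}),f(t_{k+3}),\dots,f(t_{2k+2})\big)=(v_3,v_4,v_3,\dots).
$$

The four nodes $t_1,t_{k+1},t_{k+2},t_{2k+2}$ are called *endpoints*. The other $d-1$ nodes are to be the critical points of $f$.

For $k=1$, take $f(x)=x$. For $k\ge2$, apply the theorem to the critical values $(\dots,v_2,v_1,v_4,v_3,\dots)$, and make $f$ unique by requiring $f(x)=\pm x^d+O(x^{d-2})$. The endpoints are then determined on the two outer monotone branches and the central one. In all cases $f$ maps $[t_1,t_{k+1}]$ onto $[v_1,v_2]$, increases on $[t_{k+1},t_{k+2}]$, and maps $[t_{k+2},t_{2k+2}]$ onto $[v_3,v_4]$.

Put

$$
U=t_{k+2}-t_{k+1},\qquad T=t_{2k+2}-t_1,\qquad g=\frac UT,\qquad r=\frac{t_{2k+2}-t_{k+2}}T .
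$$

Thus $g$ and $r$ are the relative lengths of the gap and of the right interval. By uniqueness, they are unchanged by increasing affine maps of the levels. The reflection $f(x)\mapsto-f(-x)$ exchanges the two intervals.

The map from the $d-1$ free coefficients to the critical values has as its differential the evaluation of a polynomial of degree at most $d-2$ at the $d-1$ critical points. This is invertible, and $f'\ne0$ at the endpoints. Hence all $2k+2$ values $f(t_i)$ can locally be varied independently, with $f$ and the nodes depending smoothly on them. By uniqueness, $g$ and $r$ are smooth functions of $v$.

**Step 2: variational formulas.** Let $s_i=1$ for nodes at level $v_2$ or $v_4$, and $s_i=-1$ otherwise. Let $D_i$ be the partial derivative with respect to $s_if(t_i)$, the other node values being fixed. Put $a_i=1/|f''(t_i)|$ at critical points and $a_i=0$ at endpoints.

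Suppose $t_i$ is critical. It is a local maximum exactly when $s_i=1$. The polynomial $D_if$ has degree at most $d-2$, equals $s_i$ at $t_i$, and vanishes at the other critical points. Therefore

$$
D_if(x)=-\frac{a_if'(x)}{x-t_i}.
$$

Let $j\ne i$. Differentiating $f(t_j)=\text{const}$ at an endpoint, or $f'(t_j)=0$ at a critical point, gives

$$
D_it_j=\frac{a_i}{t_j-t_i}. \tag{S1}
$$

Write $\phi(x)=a_i/(x-t_i)$. At an endpoint, the total derivative of $f'(t_j)$ is $\phi f''-(\phi f')'=-\phi'f'$, evaluated at $t_j$. At a critical point, that of $f''(t_j)$ is $\phi f'''-(\phi f')''=-2\phi'f''$. In these two cases, respectively,

$$
D_i\frac1{f'(t_j)}=-\frac{a_i}{(t_j-t_i)^2}\,\frac1{f'(t_j)},\qquad D_ia_j=-\frac{2a_ia_j}{(t_j-t_i)^2}. \tag{S2}
$$

If instead $t_i$ is an endpoint, then $D_i$ fixes $f$ and all other nodes, and $D_it_i=s_i/f'(t_i)$.

We claim that for every endpoint $x$ and all $i\ne j$,

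$$
D_iD_jx=-\frac{a_jD_ix+a_iD_jx}{(t_i-t_j)^2}. \tag{S3}
$$

If $t_i$ and $t_j$ are both endpoints, both sides vanish. If $t_i$ is critical and $t_j$ is an endpoint, (S3) is the first formula in (S2) when $x=t_j$, and both sides vanish otherwise. If both are critical, then (S1) and (S2) give

$$
\begin{aligned}
D_j\frac{a_i}{x-t_i}
&=-\frac{2a_ia_j}{(t_i-t_j)^2(x-t_i)}-\frac{a_ia_j}{(x-t_i)^2}\Big(\frac1{x-t_j}-\frac1{t_i-t_j}\Big)\\
&=-\frac{a_ia_j}{(t_i-t_j)^2}\Big(\frac1{x-t_i}+\frac1{x-t_j}\Big),
\end{aligned}
$$

which is (S3).

**Step 3: signs.** Each critical point lies inside $(t_1,t_{2k+2})$ and outside the gap. So (S1) gives $D_iU<0<D_iT$ for critical $t_i$. For an endpoint, $D_i$ moves an inner endpoint into the gap, or an outer endpoint outwards. Hence $D_iU\le0\le D_iT$ and $D_ig<0$ for every $i$.

By (S3), $D_iD_jU\ge0\ge D_iD_jT$ for $i\neq j$. Every term in

$$
D_iD_jg=\frac{D_iD_jU}{T}-\frac{D_iU\,D_jT+D_jU\,D_iT}{T^2}-\frac{U\,D_iD_jT}{T^2}+\frac{2U\,D_iT\,D_jT}{T^3}
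$$

is therefore nonnegative.

The operator $(-1)^l\partial/\partial v_l$ is the sum of the $D_i$ over the nodes at level $v_l$. Using subscripts on $g$ for derivatives in the levels, we obtain

$$
(-1)^lg_l<0,\qquad g_{12},\ g_{23},\ g_{34},\ g_{14}\le0 . \tag{S4}
$$

For $i\le k+1$, we also have $D_i(t_{2k+2}-t_{k+2})\le0$, by (S1) if $t_i$ is critical and trivially otherwise. Thus

$$
\partial r/\partial v_2\le0. \tag{S5}
$$

**Step 4: $\log w$ is increasing and convex.** For $L\in(0,1)$, let

$$
v(L)=(-1-L,\ -1+L,\ 1-L,\ 1+L),\qquad A(L)=g(v(L)).
$$

Rescale $[t_1,t_{2k+2}]$ to $[0,1]$. By symmetry, both intervals have length $e=(1-A(L))/2$. On them, $(1+f)/2$ approximates the step with error $L/2$. This error is attained with alternating signs at $2k+2\ge n+2$ points. A strictly better approximation would differ from $(1+f)/2$ by a polynomial of degree at most $n$ with at least $n+1$ sign changes, which is impossible. Hence

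$$
E_n(e)=L/2,\qquad w(e)=(1+L)/2. \tag{S6}
$$

By (S4), $e$ is strictly increasing in $L$. The function $E_n$ is nondecreasing, and $0<E_n(\varepsilon)\le\varepsilon$ on $(0,1/2)$. So (S6) and the intermediate value theorem show that $L\mapsto e$ maps $(0,1)$ onto $(0,1/2)$.

Affine invariance gives $\sum_lg_l=\sum_lv_lg_l=0$. Differentiating, $\sum_{l'}g_{ll'}=0$ and $g_l=-\sum_{l'}v_{l'}g_{ll'}$. The first of these identities implies that, for all vectors $u,u'$,

$$
\sum_{l,l'}u_lu'_{l'}g_{ll'}=-\sum_{l<l'}(u_l-u_{l'})(u'_l-u'_{l'})g_{ll'} .
$$

Since $dv/dL=(-1,1,-1,1)$, it follows that

$$
\begin{aligned}
A'&=4L(g_{12}+g_{34})-4(1-L)g_{23}+4(1+L)g_{14},\\
A''&=-4(g_{12}+g_{34}+g_{23}+g_{14}).
\end{aligned}
$$

By (S4),

$$
(1+L)A''+A'=-4(g_{12}+g_{34})-8g_{23}\ge0 .
$$

Thus $A$ is convex as a function of $\log(1+L)$. By (S6), $e$ is then an increasing concave function of $\log w$. Its inverse, $\log w$, is increasing and convex on $(0,1/2)$.

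**Step 5: unequal intervals.** For $\alpha,\alpha'\in(0,1/2)$, write $g(\alpha,\alpha')$ and $r(\alpha,\alpha')$ for the values at $v=(0,\alpha',1-\alpha,1)$. By reflection, $g$ is symmetric and the left interval has relative length $r(\alpha',\alpha)$.

When $\alpha=\alpha'$, the levels are an affine image of $v(L)$ with $\alpha=L/(1+L)$. Hence $e(\alpha)=r(\alpha,\alpha)$ is an increasing bijection of $(0,1/2)$, and

$$
1-\alpha=\frac1{2w(e(\alpha))}. \tag{S7}
$$

By reflection we may assume $\varepsilon\ge\varepsilon'$. Choose $\alpha_0\le\alpha_1$ with $e(\alpha_0)=\varepsilon'$ and $e(\alpha_1)=\varepsilon$. By (S5), for all $x\in[\alpha_0,\alpha_1]$,

$$
r(\alpha_0,x)\le\varepsilon'\le\varepsilon\le r(\alpha_1,x).
$$

On the square $[\alpha_0,\alpha_1]^2$, the function $r(\alpha,\alpha')-\varepsilon$ is therefore nonpositive on the side $\alpha=\alpha_0$ and nonnegative on the opposite side. The same holds for $r(\alpha',\alpha)-\varepsilon'$ on the sides $\alpha'=\alpha_0$ and $\alpha'=\alpha_1$. By the Poincaré–Miranda theorem the two functions have a common zero $(\alpha,\alpha')$. After rescaling to $[0,1]$, the corresponding $f$ satisfies the bounds in Theorem 2.

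It remains to verify (3). We have $\partial^2g/\partial\alpha\,\partial\alpha'=-g_{23}\ge0$, so $2g(\alpha,\alpha')\le g(\alpha,\alpha)+g(\alpha',\alpha')$. Equivalently,

$$
\varepsilon+\varepsilon'\ge e(\alpha)+e(\alpha').
$$

Both $e(\alpha)$ and $e(\alpha')$ lie in $[\varepsilon',\varepsilon]$. Bounding the increasing convex function $\log w$ by its chord on that interval gives

$$
w(e(\alpha))\,w(e(\alpha'))\le w(\varepsilon)\,w(\varepsilon').
$$

By (S7) and the inequality of arithmetic and geometric means,

$$
(1-\alpha)w(\varepsilon)+(1-\alpha')w(\varepsilon')=\frac12\Big\{\frac{w(\varepsilon)}{w(e(\alpha))}+\frac{w(\varepsilon')}{w(e(\alpha'))}\Big\}\ge1.\qquad\square
$$

## S2 Proof of Theorem 1(a)

Since $E_n(\varepsilon)\le\varepsilon$ and the neighbourhoods increase with $\varepsilon_1$, we may assume $\varepsilon_1>0$. Put $\eta=1-\varepsilon_2-w(\varepsilon_1)>0$.

**Step 1: separation.** We show that there is $\kappa>0$, depending only on $n$ and $\eta$, such that

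$$
\mu([1-\varepsilon_1,1])\ge1-\varepsilon_2\quad\Longrightarrow\quad\Delta(\mathrm{Bin}(\mu))\ge\kappa. \tag{S8}
$$

Let $\mu'([0,\varepsilon'])\ge w(\varepsilon')$ for some $\varepsilon'\in(0,1/2)$. Take $f$ from Theorem 2 with $\varepsilon=\varepsilon_1$. Then

$$
\int f\,d\mu-\int f\,d\mu'\ge(1-\alpha)\{w(\varepsilon_1)+\eta\}-\{1-(1-\alpha')w(\varepsilon')\}\ge\eta/2 .
$$

Write $f(t)=\sum_jf_j\binom njt^j(1-t)^{n-j}$. Since $0\le f\le1$, equivalence of norms gives $|f_j|\le C_n$. The left side above is therefore at most $2C_n\mathrm{TV}(\mathrm{Bin}(\mu),\mathrm{Bin}(\mu'))$. This proves (S8) with $\kappa=\eta/(4C_n)$.

**Step 2: population inequalities.** Let $\pi_B$, $G_\theta(B)$ and $F_\beta(t)$ be the expectations of $\hat\pi_B$, $\hat G_\theta(B)$ and $\hat F_\beta(t)$.

Let $I$ and $J_j$ indicate that $b$ and $y_j$, respectively, come from their contaminating components. Generate the cluster using independent variables $b^\circ\sim N(0,R^*)$ and $e_j\sim N(0,\sigma^{*2})$, which are independent of $(\omega,X,Z,I,J)$. Set $b=b^\circ$ if $I=0$, and $y_j=x_j^\top\beta^*+z_j^\top b+e_j$ if $J_j=0$. All draws from $\delta_1$ and $\delta_2$ are made independently of the $e_j$. Let $y_j^\circ=x_j^\top\beta^*+z_j^\top b^\circ+e_j$.

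Given $(\omega,I,b)$, the vectors $(x_j,z_j,y_j,J_j)$ are i.i.d., and $J_j=1$ has probability at most $\varepsilon_1$. Call observation $j$ *good* if $I=J_j=0$.

Modify the count in a band $B$ by omitting all good observations. This changes the count only if some $(x_j,y_j^\circ)$ lies in $B$, which has probability at most $nG_{\theta^*}(B)$. The modified count is a binomial mixture whose success probability is at most $\varepsilon_1$ when $I=0$. Since $\Pr(I=0)>w(\varepsilon_1)$,

$$
\Delta(\pi_B)\le nG_{\theta^*}(B). \tag{S9}
$$

Alternatively, modify the count by including all good observations. This changes it with probability at most $n\{1-G_{\theta^*}(B)\}$. The success probability is now at least $1-\varepsilon_1$ when $I=0$. As $\Delta$ is 1-Lipschitz for TV, (S8) gives

$$
\Delta(\pi_B)\ge\kappa-n\{1-G_{\theta^*}(B)\}. \tag{S10}
$$

The event $J_1=\dots=J_{q+1}=0$ has probability at least $2^{-q-1}$. On it, $c^\top(y-X\beta^*)=c^\top e$, which is $N(0,\sigma^{*2})$ and independent of the event. Hence

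$$
F_{\beta^*}(t)\ge2^{-q-1}\{2\Phi(t/\sigma^*)-1\}. \tag{S11}
$$

Except with probability at most $\varepsilon_1^{q+1}$, some $j\le q+1$ has $J_j=0$. Conditioning on all the underlying variables other than $e_j$, for the first such $j$, gives

$$
\sup_\beta F_\beta(t)\le\varepsilon_1^{q+1}+\mathbb E\min\Big\{1,\ \frac{t}{\sigma^*\min_{j\le q+1}|c_j|}\Big\}. \tag{S12}
$$

Here $c_j$ is the $j$th entry of the contrast $c$. The last term tends to zero as $t\downarrow0$.

**Step 3: uniform convergence.** Let

$$
W_m=\sup_B\mathrm{TV}(\hat\pi_B,\pi_B)+n\sup_{\theta,B}|\hat G_\theta(B)-G_\theta(B)|+\sup_{\beta,t}|\hat F_\beta(t)-F_\beta(t)|.
$$

For a Vapnik–Chervonenkis (VC) class of sets, the expected uniform deviation of the empirical measure is at most $Cm^{-1/2}$, where $C$ depends only on the VC dimension (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The events in the first and third terms are fixed Boolean combinations of at most $2n$ half-spaces in a finite-dimensional function of the cluster. They therefore form VC classes.

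For the second term, introduce independent standard normal variables $N_i\in\mathbb R$ and $N_i'\in\mathbb R^q$. Each summand of $\hat G_\theta(B)$ is the conditional probability, given the design, of

$$
|x_{ij}^\top(\beta-\xi)+\sigma N_i+z_{ij}^\top R^{1/2}N_i'|\le h.
$$

This is a slab in $(x_{ij},N_i,z_{ij}\otimes N_i')$, so the VC bound applies for each $j$ by Jensen's inequality. Thus $\mathbb EW_m\le C_{n,p,q}m^{-1/2}$. The event $\mathcal E_m=\{W_m\le\tau_m/2\}$ has probability tending to one, uniformly over all the laws considered.

**Step 4: coverage and compactness.** Work on $\mathcal E_m$. By (S9) and (S11), $\theta^*\in\hat{\mathcal C}$.

Choose a band $B_0$ centred at $\beta^*$, of half-width $h_0$, with $n\{1-G_{\theta^*}(B_0)\}\le\kappa/2$. By (1) and (S10), for large $m$ every $\theta\in\hat{\mathcal C}$ satisfies

$$
nG_\theta(B_0)\ge\kappa/4. \tag{S13}
$$

We claim that $G_\theta(B_0)\to0$ as $\|\beta-\beta^*\|+\sigma+\|R\|\to\infty$. Along any such sequence, pass to a subsequence on which one of the three terms diverges. We may also assume that the direction of $\beta-\beta^*$, or a leading unit eigenvector of $R$, converges as appropriate. By (C2),

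$$
\max\{|x_1^\top(\beta-\beta^*)|,\ \sigma^2+z_1^\top Rz_1\}\to\infty\quad\text{almost surely}.
$$

The corresponding normal probability of $[-h_0,h_0]$ then tends to zero, and dominated convergence proves the claim. So (S13) bounds $\|\beta-\beta^*\|$, $\sigma$ and $\|R\|$.

By (S12) and $\varepsilon_1<1/2$, there are $t_0,\eta_0>0$ with $\sup_\beta F_\beta(t_0)\le2^{-q-1}(1-2\eta_0)$. For large $m$, constraint (2) forces $2\Phi(t_0/\sigma)-1\le1-\eta_0$. This bounds $\sigma$ away from zero. None of these bounds depends on $\beta^*$ or on the particular contamination. We obtain the required set $\mathcal K$, which may be taken convex.

Finally, $\hat G_\theta(B)$ is continuous in $\theta$ and $\hat F_\beta(t)$ is upper semicontinuous in $\beta$. Hence $\hat{\mathcal C}$ is closed in $\Theta$. On $\mathcal E_m$, for large $m$, it is nonempty and compact. The maximizer $\hat\theta_\gamma$ then exists and lies in it. $\square$

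## S3 Proof of Theorem 1(b)

Let a bar denote the reflection of a measure under $t\mapsto1-t$. We first find a probability measure $\mu$ on $S=[0,\varepsilon_1]\cup[1-\varepsilon_1,1]$ such that

$$
\mu\text{ and }\bar\mu\text{ have the same moments up to order }n,\qquad\mu([0,\tfrac12))\le\varepsilon_2. \tag{S14}
$$

If $\varepsilon_1\ge1/2$, take the point mass at $1/2$. If $\varepsilon_1=0$, then $\varepsilon_2\ge1/2$, and we take equal masses at $0$ and $1$.

Otherwise write $E_n=E_n(\varepsilon_1)>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $S$ of total variation norm one that annihilates polynomials of degree at most $n$ and has $\lambda([1-\varepsilon_1,1])=E_n$. Since $\lambda(S)=0$, replacing $\lambda$ by $(\lambda-\bar\lambda)/2$ preserves the last two properties and does not increase the norm. The norm remains one, because integrating the error of the best approximation gives $E_n\le E_n\|\lambda\|$.

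Now $\mu=2\lambda_+$ is a probability measure with $\bar\mu=2\lambda_-$, so the moments agree. Moreover,

$$
\mu([1-\varepsilon_1,1])-\mu([0,\varepsilon_1])=2E_n.
$$

Thus $\mu([0,\frac12))=\frac12-E_n\le\varepsilon_2$, which proves (S14).

Let $M$ be the intercept of $\theta'$ minus that of $\theta$. Draw an uncontaminated cluster $(X,Z,y^\circ)$ under $\theta$. Independently, draw $W\sim\mu$ and then i.i.d. variables $S_j\sim\mathrm{Bernoulli}(1-W)$. Let $Q(\theta,M)$ be the law of the cluster with responses

$$
y_j=y_j^\circ+MS_j .
$$

We check that $Q(\theta,M)\in\mathcal N(\theta;\varepsilon_1,\varepsilon_2)$. Let $\omega$ consist of $W$ and the cluster-level variable in (C1).

- If $W\ge1/2$, the cluster is regular, and each error is shifted by $M$ with probability $1-W\le\varepsilon_1$.
- If $W<1/2$, regard the random intercept as shifted by $M$, and each error as shifted by $-M$ with probability $W\le\varepsilon_1$. This case has probability at most $\varepsilon_2$.

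The law of $(S_1,\dots,S_n)$ depends only on the first $n$ moments of $\mu$. By (S14), it equals the law of $(1-S_1,\dots,1-S_n)$. Since $y_j=(y_j^\circ+M)-M(1-S_j)$, we conclude that

$$
Q(\theta,M)=Q(\theta',-M)\in\mathcal N(\theta';\varepsilon_1,\varepsilon_2).
$$

Under this common law, for every $m$, any estimator misses one of the two intercepts by at least $|M|/2$ with probability at least $1/2$. As $M$ is arbitrary, no estimator tolerates $(\varepsilon_1,\varepsilon_2)$. $\square$

## S4 Proof of Theorem 3

**(a)** Work on $\mathcal E_m$ with $m$ large, and let $\mathcal K^*=(\beta^*,0,0)+\mathcal K$ be the convex compact set from Section S2. Let $A$ indicate that the cluster is clean. Then $\Pr(A=1)\ge(1-\varepsilon_2)(1-\varepsilon_1)^n\ge2^{-n-1}$. Write $\mathbb E\ell=M_0+M_1$, where $M_0=\mathbb E[A\ell]$ and $M_1=\mathbb E[(1-A)\ell]$.

Given the design, $A$ is independent of $y^\circ$. Hence $M_0(\theta)=\mathbb E[A\,\psi(\theta)]$, where $\psi(\theta)$ is the conditional mean of $\ell(\theta)$ given the design in the uncontaminated model. Let $d=X(\beta-\beta^*)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma^{-1}\Sigma^*$. A Gaussian integral gives

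$$
2\log\frac{\psi(\theta^*)}{\psi(\theta)}=\gamma\,d^\top(\Sigma+\gamma\Sigma^*)^{-1}d+\sum_{l=1}^n\Big\{\log\frac{1+\gamma\lambda_l}{1+\gamma}-\frac\gamma{1+\gamma}\log\lambda_l\Big\}.
$$

As a function of $\log\lambda_l$, each summand has positive second derivative and minimum zero at $\lambda_l=1$. On $\mathcal K^*$, the vector $d$ is bounded, and $\psi$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Therefore, for some $c>0$,

$$
\psi(\theta^*)-\psi(\theta)\ge c\,\Psi(\theta-\theta^*),\qquad\Psi(\theta-\theta^*)=\|d\|^2+\|\Sigma-\Sigma^*\|_F^2 .
$$

The random quadratic form $\Psi$ is almost surely positive in each fixed nonzero direction. Indeed, $d\ne0$ almost surely if $\beta\ne\beta^*$. Also $Z$ has rank $q<n$, so $Z(R-R^*)Z^\top+(\sigma^2-\sigma^{*2})I_n=0$ forces $\sigma=\sigma^*$ and $R=R^*$. By compactness of the unit sphere and Fatou's lemma, there is $c'>0$ with $\Pr\{\Psi(u)\le c'\}\le2^{-n-2}$ for all unit vectors $u$. It follows that

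$$
M_0(\theta^*)-M_0(\theta)\ge cc'2^{-n-2}\|\theta-\theta^*\|^2\quad\text{on }\mathcal K^*. \tag{S15}
$$

On $\mathcal K^*$, the first and second derivatives of $\ell$ are bounded by a polynomial in $\|y-X\beta^*\|$ times a Gaussian factor. They are thus bounded by $C\exp(-\|y-X\beta^*\|)$. In particular, $\|\nabla M_1\|\le C\nu$.

The gradients also form a uniformly bounded class that is uniformly Lipschitz in a bounded finite-dimensional parameter. The entropy bound for such classes (van der Vaart and Wellner, 1996, Sections 2.7 and 2.14) gives, uniformly,

$$
\rho_m=\sup_{\mathcal K^*}\Big\|\frac1m\sum_i\nabla\ell_i-\mathbb E\nabla\ell\Big\|=O_p(m^{-1/2}).
$$

Since $\theta^*\in\hat{\mathcal C}$, we have $\sum_i\ell_i(\hat\theta_\gamma)\ge\sum_i\ell_i(\theta^*)$. By the mean value theorem,

$$
M_0(\theta^*)-M_0(\hat\theta_\gamma)\le(C\nu+\rho_m)\|\hat\theta_\gamma-\theta^*\|.
$$

Combining this with (S15) proves (a).

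**(b)** Without contamination, $G_\theta(B)$, $F_\beta(t)$ and $\Phi(t/\sigma)$ are averages of normal probabilities. Near $\theta^*$ the relevant variances are bounded away from zero, and the covariates are bounded. All three are therefore Lipschitz in $\theta$ near $\theta^*$, uniformly in $B$ and $t$. By (S9) and (S11), on $\mathcal E_m$ the set $\hat{\mathcal C}$ contains every $\theta\in\Theta$ within distance $c\tau_m$ of $\theta^*$, for some $c>0$. The claim follows because $\sqrt m\,\tau_m\to\infty$. $\square$

## S5 Derivations for Section 5

**Closed forms.** Use the symmetric polynomials of Section S1 on $[-1,1]$, with gap $(-a,a)$. Put $\varrho=(1-L)/(1+L)$, the ratio of the smallest to the largest value of $f$ on $[a,1]$. By (S6), the region is $\varepsilon_2/(1-\varepsilon_2)<\varrho$.

For $n=2$, $f$ is linear and $\varrho=a$. For $n=3$ and $n=4$, the condition $f(a)=f(1)$ makes $f$ proportional to $(1+a+a^2)x-x^3$. Its minimum on $[a,1]$ is $a(1+a)$ and its maximum is $2\{(1+a+a^2)/3\}^{3/2}$. This gives (4).

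**Necessity of (5) for arbitrary outlying clusters.** Let $\varepsilon_1<1/2$. Let $p_0$ and $p_1$ be the mass functions of $\mathrm{Bernoulli}(\varepsilon_1)^n$ and $\mathrm{Bernoulli}(1-\varepsilon_1)^n$. Then $\max(p_0,p_1)$ has total mass $2(1-V_n)$. If (5) fails, some law on $\{0,1\}^n$ dominates both $(1-\varepsilon_2)p_0$ and $(1-\varepsilon_2)p_1$. Using it for $(S_1,\dots,S_n)$ in Section S3 gives one distribution that is compatible with both intercepts.

**Inequality (6).** The piecewise linear extension of the step has Lipschitz constant $1/(2\eta)$, so Jackson's theorem gives the upper bound. For the lower bound, Section S1 shows that the best approximation $f$ satisfies $|f-1/2|\le1$ on $[0,1]$ and rises by $1-2E_n$ across the gap. Bernstein's inequality gives $|f'(t)|\le n/\sqrt{t(1-t)}$. Integrating over the gap yields

$$
1-2E_n\le2n\arcsin(2\eta)\le2\pi n\eta.\qquad\square
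$$
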